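# The Thouless formula for the weakly disordered Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level curvatures under a twist of the boundary conditions are studied for the Anderson model on a torus of side $L$ in dimension $d\ge2$, with an independent Gaussian potential of strength $\lambda\to0$. The size may be any $\lambda^{-2-\alpha}\le L\le\lambda^{-1/\alpha}$, with $\alpha>0$ fixed. The energy must avoid the band centre and the van Hove points. We prove that the curvature distribution, averaged over the disorder and over a window of at least $\lambda^{-\alpha}$ levels, converges to the Zakrzewski–Delande law. Its scale is exactly twice the Drude conductance, and the error is a power of $\lambda$. The proof combines a resolvent flow for the current operator with Stein's method.

---

Edwards and Thouless [1] proposed to tell a metal from an insulator by twisting the periodic boundary condition by a phase $\varphi$ and watching the levels $E_n$ move. For a real Hamiltonian the first derivative vanishes, and the response is the level curvature

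$$K_n=\Delta^{-1}E_n''(0),\qquad \Delta=(\nu L^d)^{-1},\tag{1}$$

where $\nu$ is the density of states. They argued that a typical curvature is of the order of the dimensionless conductance $g=D/(L^2\Delta)$, with $D$ the diffusion constant. This relation became the starting point of the scaling theory of localization [2].

Its sharp form states that, in a metal, $k=K/2g$ has the density

$$P_{WD}(k)=\tfrac12(1+k^2)^{-3/2}.\tag{2}$$

The shape was proposed by Zakrzewski and Delande [3] and derived for Gaussian random matrices in [4]. Fyodorov and Mirlin [5] obtained both the shape and the scale $2g$ from the nonlinear sigma-model, and the relation was tested numerically in [6]. Yurkevich and Kravtsov [7] calculated the leading correction to the shape. The sigma-model derivations are not rigorous, and we know of no proof of (2), or of its scale, for the Anderson model.

Much is now known about this model at weak disorder. Quantum diffusion was studied in [8], and absolutely continuous spectrum in $d\ge3$ was obtained in [9]. Closest to our setting, Yang and Yin [10] proved delocalization and GOE eigenvalue statistics on tori of polynomial size in $d\ge3$. These results do not determine the curvature. It involves the matrix elements of the current between individual eigenfunctions, summed over the whole spectrum. The current is deterministic, and it is neither a potential nor a pure gauge.

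We first state the result. Let $H=H_0+V$ act on $(\mathbb Z/L\mathbb Z)^d$, with $N=L^d$ sites. The operator $H_0$ has symbol $\varepsilon(p)=-2\sum_i\cos p_i$, and the $V_x$ are independent centred Gaussians of variance $\lambda^2$. The twist replaces $p_1$ by $p_1+\varphi/L$. The spectrum is almost surely simple, so (1) is well defined.

Call $E\in(-2d,2d)$ *regular* if $E\neq0$ and $E$ is not a critical value of $\varepsilon$. Let $\nu(E)$ be the free density of states, and let $\langle v_1^2\rangle_E$ be the mean of $(\partial_1\varepsilon)^2$ with respect to $\delta(\varepsilon(p)-E)\,dp$. The Drude values are

$$D(E)=\frac{\langle v_1^2\rangle_E}{2\pi\nu(E)\lambda^2},\qquad g(E)=\frac{\langle v_1^2\rangle_E}{2\pi\lambda^2}L^{d-2}.\tag{3}$$

In (1) we take $\nu=\nu(E_n)$.

**Theorem 1.** *Fix $d\ge2$, $\alpha>0$ and a compact interval $\mathcal I$ of regular energies. There is $c>0$ such that the following holds for all small $\lambda$. If $\lambda^{-2-\alpha}\le L\le\lambda^{-1/\alpha}$, and $I\subset\mathcal I$ is an interval with $|I|\ge\lambda^{-\alpha}/N$, then*

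$$\sup_{x\in\mathbb R}\left|\frac{\mathbb E\,\#\{n:E_n\in I,\ K_n\le 2g(E_n)x\}}{\mathbb E\,\#\{n:E_n\in I\}}-\int_{-\infty}^xP_{WD}(k)\,dk\right|\le\lambda^c.\tag{4}$$

The mean free path is of order $\lambda^{-2}$, so the theorem covers diffusive samples of every polynomial size. It contains no fitted parameter. For example, the median of $|K|/g$ tends to $2/\sqrt3$. Integrating (4) gives the Thouless formula for the truncated mean,

$$\big\langle\min(|K|/2g,\ \lambda^{-c/2})\big\rangle=1+O(\lambda^{c/2}).$$

We now give the derivation, in five steps.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $a,A>0$ and small $\lambda$ we have $|X|\le\lambda^{-a}Y$ with probability at least $1-\lambda^A$. For positive matrices this refers to quadratic forms. Since $N$ is polynomial in $1/\lambda$, such bounds hold simultaneously over sites and, by a grid argument, over times and energies. All our integrands have polynomially bounded moments, so exceptional events can be dropped from expectations.

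For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. The dot product is bilinear, and $1_x$ is a coordinate vector. Two standard inequalities are used repeatedly.

- If $V_l$ are independent Brownian motions and adapted matrices $B_l$ satisfy $\int(\|\sum B_lB_l^*\|+\|\sum B_l^*B_l\|)dt\le\sigma^2$, then $\sup_t\|\int_0^t\sum B_l\,dV_l\|\prec\sigma$ [11].
- The entrywise product satisfies Schur's bound: $\|A\circ B\|$ is at most the largest Euclidean norm of a row of $A$ times the largest norm of a column of $B$.

**The first step** concerns the free resolvent. Fix $E$ in a small neighbourhood of $\mathcal I$. Put $m=\int\nu(E')(E'-E-i0)^{-1}dE'$ and $\rho=\operatorname{Im}m=\pi\nu(E)$.

**Lemma 2.** *Let $|z_0-E|\le C\lambda^2$ and $\eta_0=\operatorname{Im}z_0\asymp\lambda^2$. Put $G^0=(H_0-z_0)^{-1}$ and $\Omega^0=|H_0-z_0|^{-1}$. Let $\hat P(q)$ be the Fourier multiplier of the stochastic matrix proportional to $|G^0_{xy}|^2$. For some $c_0>0$,*

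$$|G^0_{xx}-m|\le\lambda^{c_0},\qquad |G^0_{xy}|+|\Omega^0_{xy}|\prec(1+|x-y|)^{-c_0},$$

$$1-\hat P(q)\ge c\min(1,|q|^2/\eta_0^2),\qquad \|\eta_0\,G^0\circ G^0\|\le(1-c)\rho .$$

*Proof.* The symbols are analytic in a strip of width $c\lambda^2$, and $L\ge\lambda^{-2-\alpha}$. Momentum sums can therefore be replaced by integrals, with errors smaller than any power of $\lambda$. Smoothness of $\nu$ near $E$ gives the first bound.

The Fermi surfaces near $E$ are real analytic and contain no piece of a hyperplane. Indeed, the $p_i$ satisfy only one affine relation on a hyperplane, so $\sum\cos p_i$ can be constant there only if $d=2$ and $p_2=\pi\pm p_1$, which forces $E=0$. Such surfaces are of finite type, so the Fourier transforms of their surface measures are uniformly $O(|x|^{-c_0})$ [12, Ch. VIII]. Integration over the energy gives the second bound.

The function $b(p)=\varepsilon(p+q)-\varepsilon(p)$ is a combination of $\cos p_i$ and $\sin p_i$, with coefficient vector of length $\asymp|q|$. These $2d$ functions are linearly independent on the Fermi surface, by reflection symmetry and because $E\ne0$. Hence $|b|\ge c|q|$ on a fixed fraction of the shell $|\varepsilon-\operatorname{Re}z_0|\le\eta_0$. The third bound follows, with $\hat G=(\varepsilon-z_0)^{-1}$, from

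$$1-\hat P(q)=\frac{\int|\hat G(p+q)-\hat G(p)|^2dp}{2\int|\hat G|^2dp}.$$

The multiplier in the last bound is $\eta_0\int\hat G(p)\hat G(p+q)dp$. For $|q|$ below a small constant, write the integral as $\int_0^1du\int(\varepsilon+ub-z_0)^{-2}dp$. It is bounded, because $E$ is uniformly a regular value of $\varepsilon+ub$. For larger $q$, the same fraction of the shell gives $\int|\hat G(p)\hat G(p+q)|\le(1-c)\int|\hat G|^2$. Finally, $\eta_0\int|\hat G|^2=\rho+o(1)$. ∎

**The second step** switches the disorder on gradually. The flow method comes from [13]. The fourth-moment observable and the idea of following the inverse of a weighted Laplacian come from [9], as explained and developed in [10]. A local law like Proposition 4 is proved in [10] for $d\ge3$. We include a proof because we need $d=2$, and because the argument will be extended to the twist.

Let $V_x(t)$, $0\le t\le\lambda^2$, be standard Brownian motions, and let $H_t=H_0+V(t)$. Fix $z$ with $|z-E|\le C\lambda^2$ and with $N\operatorname{Im}z$ at least some fixed power of $1/\lambda$. Put

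$$z_t=z+m(\lambda^2-t),\qquad \eta=\operatorname{Im}z_t,\qquad G=(H_t-z_t)^{-1},$$

$$Y=\operatorname{Im}G=\eta G^*G,\qquad T_{xy}=|G_{xy}|^2,\qquad \phi_x=G1_x .$$

Then $\dot\eta=-\rho$, $\int dt/\eta\prec1$, and

$$dG=-G\,dV\,G+G\mathring GG\,dt,\qquad \mathring G=\operatorname{diag}(G_{xx}-m).\tag{5}$$

For purely imaginary Hermitian matrices $A,B$ define $\mathcal E(A,B)=\frac12\operatorname{Tr}YAYB$, and write $\mathcal E(A)=\mathcal E(A,A)=\frac12\eta^2\|GAG\|_2^2$. The two examples are the current $J$, with symbol $\partial_1\varepsilon$, and the gauge fields $A_f=i[H_0,f]$ for real functions $f$. Since $G^T=G$, $A^T=-A$ and $GA_fG=i[f,G]$,

$$\mathcal E(A_f)=f\cdot(\eta\operatorname{diag}Y-\eta^2T)f,\qquad \mathcal E(A,A_f)=-\frac\eta2\sum_xf_x(G^*AG)_{xx}.\tag{6}$$

Because $\phi_l\cdot A\phi_l=0$, the Itô term of $\mathcal E(A)$ is $-\frac14\sum_l(G^*AG)_{ll}^2$. Also $\pm\operatorname{Im}(G\mathring GG)\le\|\mathring G\|Y/\eta$. Therefore

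$$d\mathcal E(A)=-\eta^{-2}\sum_l\mathcal E(A,A_{1_l})^2dt+\mathcal R(A)\,dt+\sum_l\mathcal M_l(A,A)\,dV_l,\tag{7}$$

where $|\mathcal R(A)|\le2\|\mathring G\|\mathcal E(A)/\eta$. With $h_l(A)=\eta\|GA\phi_l\|^2$, the symmetric forms $\mathcal M_l$ satisfy

$$|\mathcal M_l(A,A)|\le h_l(A),\qquad \sum_lh_l(A)=\frac{2\mathcal E(A)}\eta,$$

$$\mathcal M_l(A,A_f)=\eta\operatorname{Re}\sum_xf_xG_{lx}(G^*AG)_{xl}.\tag{8}$$

Let $\Lambda$ be the matrix of $\mathcal E$, either on the space of mean-zero $f$ or on that space enlarged by one coordinate for $J$. Let $\Pi$ be the projection on the $f$ coordinates, and put $\Gamma=\Lambda_0^{-1}+\Pi\int_0^t\eta^{-2}$.

**Lemma 3.** *Let $\epsilon_t\le\lambda^c$ be deterministic and nondecreasing. Suppose that, up to a stopping time, $\|\mathring G\|\prec\epsilon$ and $\sum_l\mathcal M_l\Lambda^{-1}\mathcal M_l\prec\epsilon^2\Lambda/\eta$ whenever $\Gamma/2\le\Lambda^{-1}\le2\Gamma$. Then $\Lambda^{-1}=(1+O_\prec(\epsilon))\Gamma$ as quadratic forms, up to that time.*

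*Proof.* The first term of (7) is $-\eta^{-2}\Lambda\Pi\Lambda\,dt$. Hence

$$d(\Lambda^{-1}-\Gamma)=\Lambda^{-1}\Big[\Big(\sum_l\mathcal M_l\Lambda^{-1}\mathcal M_l-\mathcal R\Big)dt-\sum_l\mathcal M_l\,dV_l\Big]\Lambda^{-1}.$$

Stop also when the comparison with $\Gamma$ fails, and conjugate by $\Gamma_t^{-1/2}$. Since $\Gamma$ increases, the drift has norm $\prec\epsilon/\eta$ and the martingale has variance rate $\prec\epsilon^2/\eta$. Both integrate to $O_\prec(\epsilon)$, so the comparison does not fail. ∎

For a small $c_1>0$ put

$$\delta=\lambda^{c_1}+(N\eta)^{-1/2},\qquad r=\lambda^{-c_1/c_0}.$$

We require $r^{2d+2}\le\lambda^{-1}$, so that $\eta r^{2d+2}\le C\delta^4$. Sites at distance at most $r$ are called *near*.

On mean-zero functions, $\Gamma$ is a Fourier multiplier. By Lemma 2 it has the form

$$\hat\Gamma(q)=(\rho\eta)^{-1}+\gamma(q),\qquad c/\eta\le\hat\Gamma(q)\le C/\eta+C\eta_0/|q|^2,\tag{9}$$

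with $\gamma$ independent of $t$.

Let $Q=\{q\ne0:|\hat P(q)|>\lambda^{c_1}\}$. Outside $Q$ we have $|\gamma|\le C\lambda^{c_1}/\eta_0$. By Lemma 2 and Plancherel, $N^{-1}\sum_q\hat P(q)^2\le\eta_0\lambda^{c'}$, where $c'>0$ does not depend on $c_1$. Thus $|Q|/N\le\eta_0\lambda^{c'-2c_1}$. The momenta $|q|\le\eta_0$ contribute $O_\prec(\eta_0^{d-1})$ to $N^{-1}\sum|\gamma|$. Taking $c_1\le c'/4$, we get

$$N^{-1}\sum_{q\in Q}|\gamma(q)|\prec\lambda^{2c_1}.\tag{10}$$

**Proposition 4.** *Put $S=\eta\,G\circ G$. For all $t$,*

$$\max_{x,y}|G_{xy}-G^0_{xy}|\prec\delta,\qquad\|S\|\prec(\eta/\eta_0)^c+\delta,$$

*and $\Lambda^{-1}=(1+O_\prec(\delta))\Gamma$ on mean-zero functions.*

*Proof.* Fix a small $a>0$, and stop when $\max|G_{xy}-G^0_{xy}|$ reaches $\bar\delta=\lambda^{-a}\delta$. Let $\hat\phi_x=\operatorname{diag}\phi_x$ and $\mathcal X_x=\eta\sum_y|G_{xy}|^4$. Before the stopping time, Ward's identity and a split into near and far sites give

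$$|G_{xy}|\prec\bar\delta+1_{|x-y|\le r},\qquad \eta\|\phi_x\|^2=\rho+O(\bar\delta),$$

$$\mathcal X_x\prec\bar\delta^2,\qquad\|G\hat\phi_x\|\prec\bar\delta/\eta.\tag{11}$$

(i) By (5),

$$dS=\eta^{-1}(S^2-\rho S)\,dt+2\eta\,G\circ(G\mathring GG)\,dt-2\eta\sum_l\hat\phi_lG\hat\phi_l\,dV_l .$$

Schur's bound makes the second term $O(\bar\delta/\eta)$. The martingale has variance rate $\prec\bar\delta^2/\eta$, by (11) and $\sum_l|\hat\phi_l|^2\le C/\eta$. Duhamel's formula gives $\|S\|\le\varsigma+O_\prec(\bar\delta)$, where $\eta\dot\varsigma=\|S\|^2-\rho\varsigma$ and $\varsigma(0)\le(1-c)\rho$. Consequently

$$\|S\|\le\rho(\eta/\eta_0)^c+O_\prec(\bar\delta).$$

(ii) Assume $\Gamma/2\le\Lambda^{-1}\le2\Gamma$, and let $\mathcal E(A_f)\le1$. Split $f=f'+f''$, where $f'$ contains the modes with $\gamma(q)>1/\eta$. These modes lie in $Q$. By (9) and (10), $\|f'\|_\infty\prec\delta$ and $\eta\|f''\|^2\le C$.

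In (8), the contribution of $f'$, and that of $f''$ at sites far from $l$, are $\prec\bar\delta\,h_l(A)^{1/2}$ by Cauchy–Schwarz. At near sites use $G^*=G-2i\eta G^*G$, which gives $|(G^*AG)_{xl}|\le|(GAG)_{xl}|+Ch_l(A)^{1/2}$. Summing over $l$,

$$\sum_l\sup_{\mathcal E(A_f)\le1}\mathcal M_l(A,A_f)^2\prec\frac{\bar\delta^2}\eta\mathcal E(A)+\eta\sum_{|x-l|\le r}|(GAG)_{xl}|^2.\tag{12}$$

For $A=A_{\tilde f}$ the last term is $\prec\eta r^{d+2}\|\nabla\tilde f\|^2\le Cr^{d+2}\mathcal E(A)$, by (9). It is absorbed by the first term. Lemma 3 now gives $\Lambda^{-1}=(1+O_\prec(\bar\delta))\Gamma$.

By (6), $\eta T$ is then within $O_\prec(\bar\delta)$, in operator norm, of a Fourier multiplier. This multiplier equals $\rho$ at $q=0$ and $\rho\gamma/\hat\Gamma=O(\eta|\gamma|)$ elsewhere. Apply this to the vector $\eta T1_x$, whose $\ell^1$ norm is bounded and whose squared $\ell^2$ norm is $\eta\mathcal X_x$. With (10) we obtain

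$$\eta^2(T^3)_{xx}\prec\bar\delta^3+(N\eta)^{-1}+\lambda^{2c_1}\prec\delta^2.\tag{13}$$

(iii) The drift of $\mathcal X_x$ is at most

$$6\eta(T^3)_{xx}+4(\eta\mathcal X_x)^{1/2}\|\hat\phi_xG\mathring G\phi_x\|\prec(\delta^2+\bar\delta^3)/\eta .$$

Its variance rate is at most $16\mathcal X_x\,\eta(T^3)_{xx}\prec\bar\delta^2\delta^2/\eta$. Initially $\mathcal X_x\prec\delta^2$. Hence $\mathcal X_x\prec\bar\delta\delta$.

(iv) The martingale part of $G_{xy}$ has variance rate $(T^2)_{xy}\le\max_l\mathcal X_l/\eta$, so it is $\prec(\bar\delta\delta)^{1/2}$. The diagonal of $\mathring G$, viewed as a vector, has drift $\eta^{-1}S\mathring G$.

Since $\|S\|_{\infty\to\infty}\le C$, interpolation and (i) give $\int\|S\|_{p\to p}\,dt/\eta\le C_p$ for each fixed $p\ge2$. Gronwall's inequality in $\ell^p$ yields $\|\mathring G\|\prec N^{1/p}(\bar\delta\delta)^{1/2}$, and $p$ is arbitrary. The drift of $G_{xy}$ is at most $C\|\mathring G\|/\eta$. Thus $\max|G_{xy}-G^0_{xy}|\prec\lambda^{-a/2}\delta$, and the flow is not stopped. Since $a$ is arbitrary, the proposition follows. ∎

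From now on (11) and (12) hold with $\delta$ in place of $\bar\delta$ and $O_\prec$ in place of $O$.

We also need control of distant energies. For $\lambda^2\le\zeta\le C$, the matrix martingale inequality and $\Omega^0_{xx}\prec1$ give

$$\big\||H_0-E-i\zeta|^{-1/2}\,V(t)\,|H_0-E-i\zeta|^{-1/2}\big\|\prec\lambda/\sqrt\zeta .$$

For $\zeta\ge\lambda^{2-a}$ the Neumann series then gives $\operatorname{Im}(H_t-E-i\zeta)^{-1}\le C\Omega^0$. Summing over dyadic $\zeta$, we get $|H_t-E-i\lambda^2|^{-1}\prec\Omega^0$.

Put $\Omega=|H_t-z_t|^{-1}$ and $\Theta=(1+|H_t-E|/\lambda^2)^{1/2}$. Let $Y_\zeta=\operatorname{Im}(H_t-z_t-i\zeta)^{-1}$, where $\zeta$ runs over $0$ and the numbers $2^j/N\le\lambda^2$. Then, for all $t$ and $t'$,

$$\Omega\prec\Omega^0+\sum_\zeta Y_\zeta,\qquad\|\Theta^{-1}V(t')\Theta^{-1}\|\prec\lambda^2.\tag{14}$$

Proposition 4 applies to every $Y_\zeta$. In particular $\Omega_{xx}\prec1$.

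**The third step** shows that the current correlations keep their Drude value down to a small power of $1/\lambda$ times the level spacing. Write $\hat B=\Omega^{1/2}B\Omega^{1/2}$.

**Lemma 5.** *Let $F,F'$ be functions of $H_t$ with modulus at most $\Omega$. Fix $y$, and put $b_l=(FBF')_{l+y,l}$. Then*

$$\sum_l|b_l|\le\frac{\|\hat B\|_1}\eta,\qquad\sum_l|b_l|^2\prec\frac{\|\hat B\|_2^2}\eta,\qquad\sum_l|b_l|^2\prec\frac{\delta\|\hat B\|_1^2}\eta .$$

*Proof.* Write $FBF'=F_1\hat BF_2$ with $|F_i|\le\Omega^{1/2}$. The first bound follows from $\|F_i\|\le\eta^{-1/2}$.

The Gram matrix of the functionals $\hat B\mapsto b_l$ is an entrywise product of two matrices whose rows and columns have squared norm at most $\max_x(\Omega^2)_{xx}\prec1/\eta$. Schur's bound gives the second estimate.

For the third estimate we may take $\hat B$ of rank one. By Hölder's inequality it suffices to show $\|\Omega\|_{4/3\to4}\prec(\delta/\eta)^{1/2}$. This norm is monotone on positive matrices, so we can treat each term of (14) separately. The far part of each term has $1\to\infty$ norm $\prec\delta$ and $2\to2$ norm $\prec1/\eta$. The near part has $2\to2$ norm $\prec r^d$. Interpolation finishes the proof, as in the Tomas–Stein argument [12]. ∎

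**Proposition 6.** *Put $\mathfrak n^2=N/\lambda^2$. For all $t$,*

$$\|\hat J\|_2\prec\mathfrak n,\qquad\operatorname{Tr}YJGJ=2i\mathcal E_0(J)+O_\prec(\delta^{1/2}\mathfrak n^2),$$

$$\operatorname{Tr}YJGJYJG^*J\prec\delta^{1/2}\mathfrak n^4 .$$

*Here $\mathcal E_0(J)\asymp\mathfrak n^2$. If $\operatorname{Im}z\le\lambda^3$, then $2\mathcal E_0(J)=\rho ND(E)(1+O(\lambda))$.*

*Proof.* The statements about $\mathcal E_0(J)$ follow by evaluating $N\int(\partial_1\varepsilon)^2\eta_0^2|\hat G|^4dp$.

(i) The terms of $\|\hat J\|_2^2$ that contain $\Omega^0$ after using (14) are $\prec\mathfrak n^2$, since $\|\Omega^0\|\le C\lambda^{-2}$. It remains to bound $S_{\zeta\zeta'}=\operatorname{Tr}Y_\zeta JY_{\zeta'}J$, which is initially $O(\mathfrak n^2)$.

Stop when some $S_{\zeta\zeta'}$ reaches $\lambda^{-a}\mathfrak n^2$. By Lemma 5, the martingale and $\mathring G$ terms of $S_{\zeta\zeta'}$ integrate to $O_\prec(\delta^{1/2}\lambda^{-a}\mathfrak n^2)$. For $\zeta=\zeta'$ the Itô term is nonpositive, by (7). Thus $S_{\zeta\zeta}\prec\mathfrak n^2$.

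For $\zeta<\zeta'$ the Itô term is bounded by sums $\sum_l|(FJF')_{ll}|^2$. Here $F$ and $F'$ are resolvents at $z_t+i\zeta$ and $z_t+i\zeta'$, or their adjoints. Antisymmetry gives $(F'JF')_{ll}=0$. The resolvent identity then gives

$$|(FJF')_{ll}|\le2(\eta+\zeta')\,\|F^*1_l\|\,\|F'JF'1_l\| .$$

So the Itô term is $\prec S_{\zeta'\zeta'}/\eta$. Hence all $S_{\zeta\zeta'}\prec\mathfrak n^2$, and the flow is not stopped.

(ii) We apply Lemma 3 on the space enlarged by $J$. Initially $\mathcal E_0(J,A_f)=0$, by (6) and the symmetry $p\to-p$, so $\Gamma$ is block diagonal.

For $A=J$, Lemma 5 bounds the last term of (12) by $O_\prec(r^d\mathfrak n^2)$. It also gives $\sum_lh_l(J)^2\prec\delta\mathfrak n^4/\eta$. These bounds and (12) control all blocks of $\sum\mathcal M_l\Lambda^{-1}\mathcal M_l$, and verify the hypothesis with $\epsilon=\delta^{1/2}$.

The diagonal block for $J$ and the mixed block now give, by (6) and (9),

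$$\mathcal E(J)=\mathcal E_0(J)+O_\prec(\delta^{1/2}\mathfrak n^2),\qquad\sum_l(G^*JG)_{ll}^2\prec\delta\mathfrak n^2/\eta.\tag{15}$$

Next, $(GJG)_{ll}=0$ implies

$$d\operatorname{Tr}GJGJ=-2\sum_l(GJGJG)_{ll}\,(dV_l-\mathring G_{ll}\,dt).$$

By Lemma 5 this integrates to $O_\prec(\delta^{1/2}\mathfrak n^2)$. The initial value is $\prec N$, by an integration by parts in $p_1$. The second claim follows from $\operatorname{Tr}YJGJ=2i\mathcal E(J)+\frac12\operatorname{Im}\operatorname{Tr}GJGJ$.

(iii) Expand the last trace into loops with four factors $G$ or $G^*$. Each loop is initially $O(N\lambda^{-6})=O(\delta\mathfrak n^4)$. A product $B$ of $j\ge2$ currents, separated by resolvents, has $\|\hat B\|_1\prec\mathfrak n^j$. Lemma 5 therefore bounds the terms in the differential of a loop as follows.

- The $\mathring G$ terms, and the Itô terms of two opposite resolvents, are $\prec\delta\mathfrak n^4/\eta$.
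- The variance rate is $\prec\delta\mathfrak n^8/\eta$.
- An Itô term of two adjacent resolvents pairs the diagonal of $FJF'$, with $F,F'\in\{G,G^*\}$, against a diagonal containing three currents. By (15) it is $\prec\delta^{1/2}\mathfrak n^4/\eta$.

Integration in time completes the proof. ∎

**The fourth step** shows that, on nearby levels, the random potential acts like a GOE matrix. Let $M_1\le\lambda^{-\min(c_1,\alpha)}$ be a fixed power of $1/\lambda$, and let $t_1$ be the time at which $N\eta=M_1$. After $t_1$ we have $\delta\asymp(N\eta)^{-1/2}$.

Let $\mathcal K$ be a real $s$-linear form, $s=2$ or $4$, determined by $V(t_1)$. Put $\phi^+=\phi$, $\phi^-=\bar\phi$ and

$$\mathcal K^\sigma_x=\eta^{s/2}\mathcal K(\phi^{\sigma_1}_{x_1},\dots,\phi^{\sigma_s}_{x_s}).$$

For a partition $\pi$ of the $s$ slots, let $Z_\pi$ be $\sum_\sigma\mathbb E|\mathcal K_x^\sigma|^2$, averaged over all $x$ that are constant on the blocks of $\pi$.

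**Lemma 7.** *Suppose that $\mathcal K^\sigma_x\prec1$ for $t\ge t_1$. Suppose also that $Z_\pi(t_1)\prec M_1^{-c}$, with $c\le1/2$, for every $\pi$ except possibly a single block of size four. Then $Z_\pi(\lambda^2)\prec M_1^{-c}$ for the partition into singletons.*

*Proof.* We suppress $\sigma$, and write $x[a]$ or $x[ab]$ for $x$ with the indicated slots replaced by $l$. By (5), the drift of $|\mathcal K_x|^2$ is $-s\rho|\mathcal K_x|^2/\eta$ plus the sum over $l$ of

$$\sum_{a,b}G_{x_al}\bar G_{x_bl}\mathcal K_{x[a]}\bar{\mathcal K}_{x[b]}+2\operatorname{Re}\sum_{a<b}G_{x_al}G_{x_bl}\mathcal K_{x[ab]}\bar{\mathcal K}_x+2\operatorname{Re}\sum_aG_{x_al}\mathring G_{ll}\mathcal K_{x[a]}\bar{\mathcal K}_x .$$

Put $Z=\max_\pi Z_\pi$. After averaging there are five kinds of terms.

1. A singleton $a=b$ in the first sum gives $(\rho+O_\prec(\delta))Z_\pi/\eta$, by Ward's identity.
2. A block $\{a,b\}$ in the second sum gives at most twice that, by Schur's bound.
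3. A singleton $a$ in the third sum gives $O_\prec(\delta Z_\pi/\eta)$, since $\|G\mathring G\|\prec\delta/\eta$.
4. If $a\ne b$ and one of them, say $a$, is a singleton, sum over $x_a$ first. Use $G^*G1_l=(\phi_l-\bar\phi_l)/2i\eta$. The remaining factor $G_{x_bl}$ makes the result $O_\prec(\delta Z/\eta)$.
5. In every other term, the two scalar factors have product $\prec(N\eta)^{-1}$. One factor $\mathcal K$ has a pattern with more blocks than $\pi$, and the other has either such a pattern or the pattern $\pi$.

In cases 4 and 5 we discarded the sites $l$ near $x_a$ or $x_b$. They contribute $O_\prec(r^d)$.

Let $Z_{>\pi}$ be the maximum over partitions with more blocks than $\pi$. Let $n_\pi$ be the number of slots in blocks of size at least three. Young's inequality gives

$$\eta\dot Z_\pi\le\Big(\frac1{\log N}-\rho n_\pi\Big)Z_\pi+O_\prec(Z_{>\pi}+\delta Z+\eta r^d).$$

Integrate these inequalities in order of decreasing number of blocks. Put $\mathsf z=M_1^{-c}+\int_{t_1}^{\lambda^2}\delta Z\,dt/\eta$. We find $Z_\pi\prec\mathsf z$, except that the block of size four has the additional term $(N\eta/M_1)^4$.

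Substituting back gives $\mathsf z\prec M_1^{-c}+\delta(\lambda^2)\,\mathsf z$. Since $\delta(\lambda^2)$ is at most a positive power of $\lambda$, the lemma follows. ∎

We now pass to the final time and measure energies in units of $1/N$. Let $\mathsf H=N(H-E)$ have eigenvalues $e_n$ and real normalized eigenvectors $\psi_n$. Put $\mathsf G(\mathsf z)=(\mathsf H-\mathsf z)^{-1}$ and $\omega=(1+|\mathsf H|)^{-1}$, and define

$$\|X\|_{(p)}=\|\omega^{-1/2}X\omega^{-1/2}\|_p,\qquad\|X\|_\star=\inf_{a\in\mathbb C}\big(|a|+\|X-a\mathsf G(i)\|_{(2)}\big).$$

Let $P_u$, for dyadic $u\ge1$, project on $u\le1+|\mathsf H|<2u$. Since $\Omega_{xx}\prec1$ for arbitrarily small powers $N\eta$,

$$(P_u)_{xx}\prec u/N.\tag{16}$$

In particular $\operatorname{Tr}\omega\prec1$. Finally, put $\tilde V=V/\lambda^2+2\operatorname{Re}m$.

**Proposition 8.** *There are $c_2>0$ and a random variable $\beta\ge0$ with $\mathbb E\beta\le\lambda^{c_2}$ such that, simultaneously for all matrices $X,X'$,*

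$$N\sum_xX_{xx}X'_{xx}-\operatorname{Tr}X\operatorname{Tr}X'-\operatorname{Tr}XX'-\operatorname{Tr}X^TX'\prec\beta\|X\|_{(1)}\|X'\|_\star,\tag{17}$$

$$\operatorname{Tr}X\tilde V\prec\beta\|X\|_{(1)}.\tag{18}$$

*Proof.* We apply Lemma 7 to two forms.

The first form is $N\sum_ya_yb_yc_yd_y$ minus the three pairings $(a\cdot b)(c\cdot d)$. By (11), its entries $\mathcal K_x^\sigma$ are $\prec1$.

Suppose that $\pi$ has a singleton, and average over its index first. Since $\|G\|\le1/\eta$, the quartic part has mean square $\prec N\eta^2\max_x\sum_y|G_{xy}|^6\prec1/M_1$. Each pairing also has mean square $\prec1/M_1$.

For two blocks of size two, the crossed pairings obey the same bound. The rest has mean square $\|S_1(1-\Pi_0)S_2\|_2^2$, where $S_i\in\{\eta T,S,\bar S\}$ and $\Pi_0$ projects on constants. We have $\|S_2\|_2^2\prec1$ by (11). Moreover $\|S_1(1-\Pi_0)\|\prec M_1^{-c}$, by Proposition 4 and $\eta|\gamma|\le C\eta\lambda^2L^2\le CM_1\lambda^2$. The hypotheses of Lemma 7 therefore hold.

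The second form is given by the matrix $V(t_1)/t_1+2\operatorname{Re}m$. By (14), its entries are $\prec1$, and $Z_\pi(t_1)\prec1/M_1$ for two singletons.

For a block of size two put $u_l=\eta G^\sigma_{xl}G^{\sigma'}_{xl}$, where $G^+=G$ and $G^-=\bar G$. Two Gaussian integrations by parts, with (11) and (13), give

$$\mathbb E\Big|\sum_l\Big(\frac{u_lV_l}{t_1}-\frac{\partial u_l}{\partial V_l}\Big)\Big|^2\le\frac{\mathbb E\|u\|^2}{t_1}+4\,\mathbb E\,\eta^2(T^3)_{xx}\prec\frac1{M_1}.$$

Here $-\sum_l\partial u_l/\partial V_l=(m^\sigma+m^{\sigma'})\sum_lu_l+O_\prec(\delta)$. For $\sigma\ne\sigma'$ the coefficient is $2\operatorname{Re}m$, as required. For $\sigma=\sigma'$, the mean square of $\sum_lu_l$ over $x$ is at most $\|S\|^2$. So Lemma 7 applies again. The matrix used here differs from $\tilde V$ by $O_\prec(M_1^{-1/2})$ in norm, because $N\ge\lambda^{-4-2\alpha}$.

Choose $z=E+iU/N$, with $U$ a sufficiently small power of $1/\lambda$. In the eigenbasis, the restriction of a form to the levels $|e_n|\le U$ has expected squared Hilbert–Schmidt norm at most $(2U)^sZ_\pi$, where $\pi$ consists of singletons. For the first form and for $\tilde V$, this is at most $U^{-2}$.

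It remains to include the other levels. It suffices to treat $X=ab^T$ with $\|\omega^{-1/2}a\|=\|\omega^{-1/2}b\|=1$. First let $\|X'\|_{(2)}=1$, and decompose $a$, $b$ and both sides of $X'$ with the $P_u$. By (16), blocks with labels $u_1,\dots,u_4$ satisfy

$$\sum_x|a_xb_x|^2\prec\frac1{N\max(u_1,u_2)},\qquad\sum_x|X'_{xx}|^2\prec\frac1{N\max(u_3,u_4)} .$$

Each of the four terms in (17) is therefore $\prec(\max_iu_i)^{-1/2}$. The blocks outside the window contribute $O_\prec(U^{-1/2})$. The same is true in (18), by (14).

For $X'=\mathsf G(i)$, subtract $\mathsf G(i\sqrt U)$. The difference has $\|\cdot\|_{(2)}\prec U^{1/4}$. For $\mathsf G(i\sqrt U)$ itself, Proposition 4 bounds the left side of (17) by $O_\prec(U^{-1/4})$. We may thus take $\beta$ to be $U^{-1/4}$ plus $U^{1/4}$ times the sum of the two restricted norms. ∎

**The fifth step** derives (2) by integration by parts. We use Stein's method [14]. Related identities characterize eigenvalue statistics in [15].

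Let $M$ be a sufficiently small power of $1/\lambda$, with $M\le\lambda^{-\alpha/2}$. Call a quantity *tame* if it is $\prec M^C$, with $C$ independent of that power.

Define the real antisymmetric matrix $j$ by $J=i\sqrt{D(E)/N}\,j$. For a level $(e,\psi)=(e_n,\psi_n)$ put $\mathsf h=\mathsf H-e$, and let $R$ be the inverse of $\mathsf h$ on $\psi^\perp$, with $R\psi=0$. Put

$$v=j\psi\perp\psi,\qquad u=Rv,\qquad k=v\cdot u,\qquad\mu(\mathsf z)=v\cdot\mathsf G(\mathsf z)v .$$

Second-order perturbation theory and $|\partial_1^2\varepsilon|\le2$ give

$$\frac{K_n}{2g(E_n)}=-\frac{D(E)}{D(E_n)}\,k_n+O(\lambda^2).\tag{19}$$

Let $|\mathsf z|\le CM$ and $\operatorname{Im}\mathsf z\asymp M$. Write $\mathsf Y=\operatorname{Im}\mathsf G$ and $\mathsf A=j^T\mathsf Gj-i$. Propositions 4 and 6, with Cauchy's estimate for $\operatorname{Tr}\mathsf G^2$, give

$$\operatorname{Tr}\mathsf G-m\prec M^{-1/2},\qquad\operatorname{Tr}\mathsf G^2\prec M^{-3/2},$$

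$$|\operatorname{Tr}\mathsf Y\mathsf A|+\operatorname{Tr}\mathsf Y\mathsf A\mathsf Y\mathsf A^*\prec M^{-1/4}.\tag{20}$$

They also show that $\|\omega^{1/2}j\omega^{1/2}\|_2$ is tame.

**Lemma 9.** *The expected number of levels with $|e_n|\le CM$ that have a neighbour within distance $1/M$ is $\prec1$.*

*Proof.* Let $\chi\ge0$ be smooth, compactly supported and equal to one on $[-2,2]$. Put $\sigma(y)=\arctan My$, $\chi_n=\chi(e_n)$, and $\mathsf r(y)=\sum_{n'}\chi_{n'}\sigma(y-e_{n'})$. Let $a_x=\sum_n\chi_n\mathsf r(e_n)\psi_n(x)^2$.

Gaussian integration by parts and (14) give

$$\mathbb E\sum_x\frac{\partial a_x}{\partial V_x}=\mathbb E\sum_n\chi_n\mathsf r(e_n)\frac{\psi_n\cdot V\psi_n}{\lambda^2}\prec1 .$$

On the left, differentiate with the divided-difference formula for functions of a matrix. The terms containing derivatives or divided differences of $\chi$ are $\prec1$, by (16). The off-diagonal divided differences of $\mathsf r$ are nonnegative, since $\mathsf r$ increases. What remains is

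$$\frac N2\sum_{n,n'}\chi_n\chi_{n'}\,\sigma'(e_n-e_{n'})\sum_x\big(\psi_n(x)^2-\psi_{n'}(x)^2\big)^2 .$$

By (17), $N\sum_x(\psi_n^2-\psi_{n'}^2)^2=4+O_\prec(\beta)$ for $n\ne n'$. Thus the expected number of close pairs in $[-2,2]$ is $\prec1/M+\lambda^{c_2}$. Sum this over $O(M)$ translates of $E$. ∎

We next convert (17) and (18) into a rule of calculus. Let $\nabla_W$ be the derivative with respect to $\mathsf H$ in the symmetric direction $W$, extended complex-linearly. Then

$$\nabla_We=\psi\cdot W\psi,\qquad\nabla_W\psi=-RW\psi,\qquad\nabla_W\mathsf G=-\mathsf GW\mathsf G,$$

$$\nabla_WR=-RWR+(\nabla_We)R^2+\psi\psi^TWR^2+R^2W\psi\psi^T .$$

For a symmetric matrix field $B(\mathsf H)$ put $\operatorname{div}B=\frac12\sum_{x,y}(\nabla_{W_{xy}}B)_{xy}$, where $W_{xy}=1_x1_y^T+1_y1_x^T$.

A *word* is a product of factors $\mathsf G$, $\bar{\mathsf G}$, $R$ and $\psi\psi^T$, with at most one $j$ between consecutive factors. If $|e|\le CM$ and $\|R\|$ is tame, every word of bounded length has tame $\|\cdot\|_\star$ norm. If it contains $\psi\psi^T$, or two directly adjacent resolvents, its $\|\cdot\|_{(1)}$ norm is also tame. These facts follow from the resolvent identity, $\operatorname{Tr}\omega\prec1$ and the bound on $j$.

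Below we use traceless fields $B$ that are combinations of $\mathsf Y$ and of words containing $\psi\psi^T$. We also use scalars $\Phi$ that contain cutoffs on $|e|$ and $\|R\|$. For these,

$$\Big|\mathbb E\sum_n(\nabla_B\Phi+\Phi\operatorname{div}B)\Big|\le M^C\lambda^{c_2}\le1.\tag{21}$$

To prove this, start from the exact identity

$$\tfrac12\,\mathbb E\sum_x\frac{\partial(B_{xx}\Phi)}{\partial V_x}=\tfrac12\,\mathbb E\,\Phi\operatorname{Tr}B\tilde V .$$

The right side is controlled by (18). By the derivative formulas, $\nabla_WB$ is a tame combination of terms $XWX'$ and $\operatorname{Tr}(XW)X'$. In each term one factor has tame $\|\cdot\|_{(1)}$ norm and the other has tame $\|\cdot\|_\star$ norm. Similarly, $\nabla_W\Phi$ is a tame combination of terms $\operatorname{Tr}(XW)$ with $X$ a word.

Hence (17) applies to every sum over $x$. It produces $\nabla_B\Phi+\Phi\operatorname{div}B$, together with $\frac12(\Phi\operatorname{Tr}\nabla_{\mathbb 1}B+\operatorname{Tr}B\,\nabla_{\mathbb 1}\Phi)$, where $\mathbb 1$ is the identity matrix. The latter expression vanishes because $B$ is traceless. The error is $\beta$ times a tame quantity, which proves (21).

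Divergences are computed with the rule

$$\sum_{x,y}(XW_{xy}c)_x\,a_y=(\operatorname{Tr}X)(c\cdot a)+c\cdot Xa.\tag{22}$$

Put $\Xi=1+\operatorname{Tr}R^2+\|u\|^4$. For $|e|\le CM$ it is tame when no other level lies within $1/M$. By Lemma 9 we can fix $C_0$ so that the expected number of such levels $e$ with $\Xi\ge M^{C_0}$ is $\prec1$. Let $\theta$ be a smooth cutoff, equal to one on $[-1,1]$ and zero outside $[-2,2]$.

**Lemma 10.** *Put $\xi=|\mu-i|+M|\mu'|+M^{-1/2}$, evaluated at $\mathsf z=e+iM$. Then*

$$\mathbb E\sum_n1\{|e_n|\le2M,\ \Xi_n\le2M^{C_0}\}\,\xi_n^2\prec M^{3/4}.$$

*Proof.* Fix $\mathsf z$ as in (20), and put $F=\psi\cdot\mathsf A\psi=\mu(\mathsf z)-i$. We rotate $\psi$ with the field

$$B=b\psi^T+\psi b^T,\qquad b=\mathsf h\mathsf Y\mathsf A\psi\perp\psi .$$

It has the required form because $\mathsf h\mathsf Y=\operatorname{Im}((\mathsf z-e)\mathsf G)$. It is off-diagonal in the eigenbasis, so it moves no eigenvalue to first order.

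We have $\operatorname{div}B=\sum_{x,y}\nabla_{W_{xy}}(b_x\psi_y)$. Put $y_0=\psi\cdot\mathsf Y\psi$. By (22), differentiation of each factor contributes as follows.

- The outer $\psi$ gives zero.
- The $\psi$ inside $b$ gives $-\operatorname{Tr}\mathsf Y\mathsf A+y_0F$.
- The factor $\mathsf h\mathsf Y$ gives $F\operatorname{Tr}\mathsf Y-y_0F$.
- The factor $\mathsf A$ gives $(e-\mathsf z)^{-1}\,v\cdot\mathsf G\mathsf h\mathsf Yv=O((1+|F|)/M)$.

Also $|\nabla_B\bar F|\le2\|\mathsf Y^{1/2}\mathsf A\psi\|^2$, since $\psi\cdot\bar{\mathsf G}v=0$.

Apply (21) with $\Phi=\vartheta\bar F$, where $\vartheta=\theta(e/2M)\,\theta(\operatorname{Tr}R^2/2M^{C_0})$ and $\nabla_B\vartheta=0$. By (20), $\operatorname{Tr}\mathsf Y=\rho+o(1)$, $\sum_n\vartheta\prec M$, and

$$\sum_n\vartheta\,\|\mathsf Y^{1/2}\mathsf A\psi_n\|^2\le CM\operatorname{Tr}\mathsf Y\mathsf A\mathsf Y\mathsf A^*\prec M^{3/4}.$$

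Young's inequality gives $\mathbb E\sum_n\vartheta|F|^2\prec M^{3/4}$. Now average over $\mathsf z$ in a rectangle with sides of order $M$, and apply Cauchy's estimates to the analytic function $\mu-i$. ∎

*Proof of Theorem 1.* Take $\mathsf z=e+iM$, which now moves with the level. Put $w=M\mathsf Gv$, $y=\operatorname{Tr}\mathsf Y$ and

$$B=y\,\mathcal W-\|w\|^2\,\mathsf Y,\qquad\mathcal W=\operatorname{Re}(ww^*).$$

This field is traceless. The resolvent identity gives

$$w\perp\psi,\qquad\|w\|^2=M\operatorname{Im}\mu,\qquad u\cdot w=-i(\mu-k),\qquad\|Rw\|\le\|u\| .$$

Moreover $\nabla_Ww=-\mathsf GWw+(\psi\cdot W\psi)\mathsf Gw-M\mathsf GjRW\psi$. Using (22) and $\mathsf G\psi=i\psi/M$, we find

$$\operatorname{div}\mathcal W=k-\operatorname{Re}\mu-\tfrac M2\operatorname{Im}\mu'-\|w\|^2\operatorname{Re}\operatorname{Tr}\mathsf G,$$

$$\operatorname{div}\mathsf Y=-y\operatorname{Re}\operatorname{Tr}\mathsf G-\tfrac12\operatorname{Im}\operatorname{Tr}\mathsf G^2 .$$

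The large terms containing $\operatorname{Re}\operatorname{Tr}\mathsf G$ cancel exactly in $\operatorname{div}B$. The derivatives $\nabla_{\mathcal W}y$ and $\nabla_{\mathsf Y}\|w\|^2$ are $O(\operatorname{Im}\mu/M)$. Therefore, by (20),

$$\operatorname{div}B=\rho k+O_\prec\big((1+|k|)\xi\big).\tag{23}$$

Next, $B\psi=-(\operatorname{Im}\mu)\psi$. Thus $\nabla_B\psi=0$ and $\nabla_Be=-\operatorname{Im}\mu$. On $\psi^\perp$,

$$\nabla_BR=-yR\mathcal WR-\frac{\operatorname{Im}\mu}{\mathsf h^2+M^2}.$$

It follows that

$$\nabla_Bk=-y|k-\mu|^2-\frac{(\operatorname{Im}\mu)^2}M=-\rho(1+k^2)\big(1+O_\prec(\xi+\xi^2)\big).\tag{24}$$

The same formula, with $\|Rw\|\le\|u\|$, gives

$$|\nabla_B\Xi|\prec(1+|k|+\xi)\,\Xi.\tag{25}$$

Let $h$ be continuous with $|h|\le1$, and put $\bar h=\int hP_{WD}$. The function

$$f(k)=\sqrt{1+k^2}\int_{-\infty}^k\frac{h(x)-\bar h}{(1+x^2)^{3/2}}\,dx$$

satisfies

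$$(1+k^2)f'-kf=h-\bar h,\qquad|f|\le\frac C{1+|k|},\qquad|f'|\le\frac C{1+k^2}.$$

Take a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Apply (21) with

$$\Phi=\chi(e/M)\,\theta(\Xi/M^{C_0})\,f(k).$$

By (23) and (24), the main term is $-\rho\chi\theta\,(h(k)-\bar h)$. The errors in those two formulas sum to $O_\prec(M^{7/8})$ in expectation, by Lemma 10. The derivative of $\chi$ contributes $O((1+\xi)/M)$ per level. By (25), the derivative of $\theta$ contributes $O_\prec(1+\xi)$ per level, and only where $\Xi\ge M^{C_0}$. Lemmas 9 and 10 control these terms and allow us to remove $\theta$. We conclude that

$$\mathbb E\sum_n\chi(e_n/M)\big(h(k_n)-\bar h\big)\prec M^{7/8},\tag{26}$$

uniformly in $h$.

Finally, cover $I$ by translates of this window. Integrating the first estimate in (20) over the energy, and using (16) for the tails, shows that $I$ contains $\asymp N|I|\ge M^2$ levels. The two end windows contain $O_\prec(M)$ levels. Since (26) depends only on $\sup|h|$, it extends to indicators of half-lines. The density (2) is even and bounded, and $D(E)/D(E_n)=1+O(M/N)$ in each window. Hence (19) and (26) give (4). ∎

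We close with the limits of the result. The bound $\lambda^c$ is too coarse to detect the $1/g^2$ correction of [7]. We do not treat the local perturbations that are contrasted there with the twist. Nor do we treat non-Gaussian potentials, fixed disorder, or the untruncated mean $\langle|K|\rangle$, which would need a bound on extremely rare curvatures. Theorem 1 has the same form on both sides of $d=4$. The failure of random matrix theory suggested in [7] for $d>4$ concerns disorder near the transition, outside our regime.

To summarize, we have proved that the level curvatures of the Gaussian Anderson model obey the Zakrzewski–Delande law with scale $2g$. This holds at weak disorder and regular energies, in every dimension $d\ge2$, for diffusive samples of polynomial size. In this regime, the conductance read from the sensitivity to boundary conditions equals the Drude conductance to leading order.
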